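\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{\bf Sharp Finite-Sample Confidence and Credible Bands for Bivariate Quantile Contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-output quantile lies between two order statistics, with error probabilities bounded by binomial tails. This paper proves the corresponding result for the $\tau$-quantile (Tukey depth) contour of a bivariate response. The population contour lies between two sample contours, with error probabilities bounded by the tails of the circular scan statistic. The bounds hold for every sample size and every distribution on the plane. They cannot be improved: the uniform distribution on a circle attains the outer bound exactly and the inner bound asymptotically. The same two sample contours form a credible band of the same level, for every dataset and every Dirichlet process prior of total mass at most one. Closed-form critical values, a version for informative priors and versions for conditional contours are given. The bands yield finite-sample tests for ranking two bivariate distributions by their quantile contours, a problem posed by Guggisberg (2019).
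\end{abstract}

\section{Introduction}

Inference on a single-output quantile needs no model. The number of observations below the $\tau$th quantile of a continuous distribution is binomial, so two order statistics give a confidence interval that is valid at every sample size \citep{thompson36}. \cite{tukey75} proposed depth contours as the order statistics of the plane. They became a central object of multiple-output quantile regression when \cite{hallin10} and \cite{kong12} identified them with envelopes of directional quantiles. No counterpart of the binomial calculation appears to be known for them. The obstacle is that a contour involves all directions at once, and the dependence between directions changes with the unknown distribution.

Existing guarantees are asymptotic or are not sharp. \cite{nolan92} and \cite{masse04} derived limit laws, which depend on the distribution. \cite{kim00} placed a sample contour between population contours whose levels differ by an unspecified multiple of $n^{-1/2}$. \cite{brunel19} proved a deviation inequality whose constants involve unknown features of the distribution. Vapnik--Chervonenkis inequalities are distribution-free, but carry a polynomial factor in $n$ or large constants, see \cite{burr17}. For the outermost sample contour, the convex hull, there are bounds by \cite{barany20} and \cite{hayakawa23}. An exact law is classical for the sample depth of a center of symmetry, that is, when $\tau=1/2$ and the contour is a single point \citep{hodges55,ajne68}.

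Bayesian results are also asymptotic. \cite{guggisberg19} placed a prior on directional quantile hyperplanes and interpreted it as a belief about Tukey depth contours. He proved posterior consistency for a fixed direction and proposed large-sample intervals for the coefficients of one hyperplane.\footnote{See \cite{santos20} for a structured additive extension, and \cite{bhattacharya22} for Bernstein--von Mises theorems for geometric quantiles.} His application compares by eye the contours of mathematics and reading scores in small and large classrooms. He left a formal test for such a comparison as an open problem.

This paper finds the counterpart of the binomial distribution for a bivariate response. Place $n$ uniform points on a circle of circumference one, slide a window of length $\tau$ around it, and record the smallest and the largest number of points in the window. The tails of these two counts bound the probabilities that a sample contour falls on the wrong side of the population $\tau$-contour, whatever the distribution. Atoms, heavy tails, disconnected supports and contours with corners are all allowed. The bounds are those of an actual distribution, the uniform distribution on a circle, which is therefore least favorable.

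The comparison behind this result holds for arbitrarily weighted samples, and so it applies to Dirichlet processes. One pair of polygons is then a confidence band for all distributions and a credible band for all datasets, and no MCMC is needed to compute it. Comparing the bands of two samples gives the requested ranking test.

The closest precedent for the proof is in geometric probability. \cite{huffer86} and \cite{huffershepp87} showed that uniformly placed arcs are more likely to cover a circle when their lengths are more variable. The arcs that arise here are not uniformly placed, and their lengths depend on their positions in an arbitrary way. Lemma \ref{lem:arcs} handles this dependence, and convexity of the depth region is what turns the statistical problem into a problem about arcs.

\section{Distribution-free inference for quantile contours}

After the notation, this section states the main theorem (Section \ref{sec:unc}) and turns it into confidence bands (Section \ref{sec:conf}). Priors and posteriors are treated next (Section \ref{sec:prior}), and covariates last (Section \ref{sec:cond}). Appendix \ref{app:review} lists the published results that the proofs use.

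The Tukey depth of $\by\in\Re^2$ under a probability measure $G$, and the $\tau$-quantile region of $G$, are
\begin{align*}
HD(\by,G)&=\inf\{G(H): H \text{ is a closed halfplane containing }\by\},\\
R_G(\tau)&=\{\by\in\Re^2: HD(\by,G)\geq\tau\}.
\end{align*}
The boundary of $R_G(\tau)$ is the $\tau$-quantile contour. Let $P_n$ be the empirical measure of $\bY_1,\dots,\bY_n$ and write $\hat R_m=R_{P_n}(m/n)$. A point belongs to $\hat R_m$ when every closed halfplane containing it holds at least $m$ observations. Thus $\hat R_1$ is the convex hull of the data, $\hat R_m=\Re^2$ for $m\leq0$ and $\hat R_m=\emptyset$ for $m>n$.

Let $\T=\Re/\mathbb{Z}$. An arc of length $p\in[0,1]$ is the image in $\T$ of an interval $(s,s+p]$. Let $U_1,U_2,\dots$ be independent and uniform on $\T$. The circular scan statistics are
\[
S_n^-(\tau)=\min_s N(s),\quad S_n^+(\tau)=\max_s N(s),\quad\text{where } N(s)=\#\{i\leq n:U_i\in(s,s+\tau]\}.
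\]
Their distributions depend only on $n$ and $\tau$.

\subsection{Unconditional contours}\label{sec:unc}

There is one assumption.

\begin{assumption}\label{ass:iid}
The observations $\bY_1,\dots,\bY_n$ are independent with a common distribution $P$ on $\Re^2$.
\end{assumption}

Nothing is required of $P$. In particular $R_P(\tau)$ may be a segment, a point or empty.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:iid} holds. For every $\tau\in(0,1)$ and $m\in\{1,\dots,n\}$,
\begin{align}
\Pr\big(R_P(\tau)\not\subseteq\hat R_m\big)&\leq\Pr\big(S_n^-(\tau)<m\big),\label{eq:outer}\\
\Pr\big(\hat R_m\not\subseteq R_P(\tau)\big)&\leq\Pr\big(S_n^+(\tau)\geq m\big).\label{eq:inner}
\end{align}
The bounds are sharp in the following sense.

a) If $\tau\leq1/2$ and $P$ is uniform on a circle, (\ref{eq:outer}) is an equality for all $n$ and $m$. Its right side is also the supremum of its left side over distributions with a smooth positive density.

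b) If $\tau<1/2$, $P$ is uniform on a circle and $m=n\tau+z\sqrt{n\tau(1-\tau)}+o(\sqrt n)$ with $z>0$, the two sides of (\ref{eq:inner}) have the same positive limit.
\end{theorem}

Appendix \ref{app:main} contains the proof, which has three steps. First, both errors can be detected on halfplanes that support a convex set. Such halfplanes are indexed by a circle of directions, and those containing a given observation form an arc of directions. Each observation is thus a random arc. Second, the direction at which this arc ends is used as a clock. The clock assigns to each halfplane a window in $\T$ of the same probability, in such a way that any union of windows is at least as probable as the corresponding union of halfplanes. Third, the observations are replaced by uniform points one at a time. By the second step, no replacement lowers the probability of an extreme count.

For $m=1$ the right side of (\ref{eq:outer}) is given by the covering formula of \cite{stevens39}. For $n\geq2$ and $\tau\leq1/2$ it follows that
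\begin{equation}\label{eq:hull}
\min_P\,\Pr\big(R_P(\tau)\subseteq\mathrm{conv}\{\bY_1,\dots,\bY_n\}\big)=\sum_{j=0}^n(-1)^j\binom nj(1-j\tau)_+^{\,n-1}.
\end{equation}
In the plane, the $\varepsilon$-net argument of \cite{barany20} gives failure probability $o(1/n)$ at $\tau=\delta\log n/n$ when $\delta>3$. Equation (\ref{eq:hull}) gives the worst case for every $n$. For $\delta>1$ the worst failure probability is asymptotic to $n^{1-\delta}$, so the exact condition is $\delta>2$.

\subsection{Confidence bands}\label{sec:conf}

Fix $\gamma\in(0,1/2)$ and define
\begin{align*}
a&=a(n,\tau)=\max\{m:\Pr(S_n^-(\tau)<m)\leq\gamma\},\\
b&=b(n,\tau)=\min\{m:\Pr(S_n^+(\tau)\geq m)\leq\gamma\}.
\end{align*}
Then $a\leq n\tau<b$, and Theorem \ref{thm:main} gives
\begin{equation}\label{eq:band}
\Pr\big(\hat R_b\subseteq R_P(\tau)\subseteq\hat R_a\big)\geq1-2\gamma\qquad\text{for every $n$ and every $P$.}
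\end{equation}
The band is affine equivariant and each side fails with probability at most $\gamma$. For $\tau\leq1/2$ this would be false if $a$ were increased by one. Several levels $\tau$ can be covered jointly by dividing $\gamma$ among them.

The next proposition gives valid indices from binomial probabilities alone.

\begin{proposition}\label{prop:closed}
Let $\tau\leq1/2$, $B\sim Bin(n,\tau)$ and $J_m\sim Bin(n-m,\tau/(1-\tau))$. Then
\begin{align*}
\Pr(S_n^+(\tau)\geq m)&\leq2\Pr(B\geq m)+\tau^{-1}\Pr(B=m)\,E[(m-J_m)_+],&&1\leq m\leq n,\\
\Pr(S_n^-(\tau)\leq m)&\leq2\Pr(B\leq m)+\tau^{-1}\Pr(B=m)\,E[(J_m-m)_+],&&0\leq m<n.
\end{align*}
\end{proposition}

Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$. At $m=n\tau\pm z\sqrt{n\tau(1-\tau)}+o(\sqrt n)$ respectively, the de Moivre--Laplace theorem shows that both bounds converge to
\begin{equation}\label{eq:limit}
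2(1-\Phi(z))+\frac{\varphi(z)}{\tau(1-\tau)}\,E\big[(z+\sqrt{1-2\tau}\,\xi)_+\big].
\end{equation}
So the band has width of order $n^{-1/2}$ on the depth scale, with no logarithmic factor.

A worst-case guarantee could be very conservative for ordinary distributions. The next proposition measures the loss for elliptical ones.

\begin{proposition}\label{prop:price}
Let $P$ be a nonsingular affine image of a spherically symmetric distribution with no atom at its center. Let $\tau<1/2$, $z>0$ and $\rho=1-P(R_P(\tau))$. If $a_n,b_n=n\tau\mp z\sqrt{n\tau(1-\tau)}+o(\sqrt n)$, then $\Pr(R_P(\tau)\not\subseteq\hat R_{a_n})$ and $\Pr(\hat R_{b_n}\not\subseteq R_P(\tau))$ have a common limit $L_P(z)>0$, and
\[
L_P(z)\sim\rho\,\frac{z\varphi(z)}{\tau(1-\tau)}\qquad\text{as }z\rightarrow\infty.
\]
\end{proposition}

Both propositions are proven in Appendix \ref{app:props}. In the tail, (\ref{eq:limit}) overstates the true error by the factor $1/\rho$. This factor is $1$ for the circle, about $1.4$ for a normal distribution at $\tau=0.2$, and at most $1/(2\tau)$. Hence the ratio of the distribution-free $z$ to the $z$ that knowledge of $P$ would allow tends to one as $\gamma\rightarrow0$.

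\subsection{Choice of prior}\label{sec:prior}

The prior here is placed on the distribution of $\bY$, which is written $Q$ when it is regarded as random. Unlike priors placed separately on each hyperplane, this ensures that every draw has nested contours belonging to a distribution. Write $DP(\kappa G)$ for the Dirichlet process with mean $G$ and total mass $\kappa$ \citep{ferguson73}.

Theorem \ref{thm:main} extends to weighted samples. Let $w=(w_1,w_2,\dots)$ be nonnegative weights that sum to one. They may be random, provided they are independent of the points they weight. Let $Z_1,Z_2,\dots$ be independent with distribution $G$, and define
\[
G_w=\sum_iw_i\delta_{Z_i},\qquad\Lambda_w=\sum_iw_i\delta_{U_i}.
\]

\begin{theorem}\label{thm:weights}
For every distribution $G$ on $\Re^2$, all such weights, $\sigma\in(0,1)$ and $t\in(0,1]$,
\begin{align*}
\Pr\big(R_G(\sigma)\not\subseteq R_{G_w}(t)\big)&\leq\Pr\big(\inf_s\Lambda_w(s,s+\sigma]<t\big),\\
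\Pr\big(R_{G_w}(t)\not\subseteq R_G(\sigma)\big)&\leq\Pr\big(\sup_s\Lambda_w(s,s+\sigma]\geq t\big).
\end{align*}
\end{theorem}

With stick-breaking weights, $G_w$ is $DP(\kappa G)$ and $\Lambda_w$ is a Dirichlet process $\Lambda$ on $\T$ with uniform mean and mass $\kappa$. So if $Q\sim DP(\kappa G)$ and $\sigma_0<\tau<\sigma_1$, the event $R_G(\sigma_1)\subseteq R_Q(\tau)\subseteq R_G(\sigma_0)$ has probability at least
\begin{equation}\label{eq:elicit}
1-\Pr\big(\inf_s\Lambda(s,s+\sigma_1]<\tau\big)-\Pr\big(\sup_s\Lambda(s,s+\sigma_0]\geq\tau\big),
\end{equation}
which does not depend on $G$. This supports elicitation by distances, as proposed by \cite{guggisberg19}. Suppose the $\tau$-contour is believed to lie between radii $r_1<r_0$ about a center. One takes a spherical normal $G$ whose $\tau$-contour lies between them, lets $\sigma_1$ and $\sigma_0$ be the depths of the two circles, and increases $\kappa$ until (\ref{eq:elicit}) reaches the desired level. The posterior is again a Dirichlet process, so (\ref{eq:elicit}) also gives credible bands around the contours of the posterior mean.

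For weak priors the confidence band itself is a credible band. Below, $\Pi_n$ is the posterior, and $\kappa=0$ denotes the Bayesian bootstrap of \cite{rubin81}.

\begin{theorem}\label{thm:bayes}
Let the prior be $DP(\kappa G_0)$ with $G_0$ arbitrary, and let $\mu=\max(1,\lceil\kappa\rceil)$. For every dataset of size $n$, every $\tau\in(0,1)$ and every $m\in\{1,\dots,n\}$,
\begin{align}
\Pi_n\big(R_Q(\tau)\not\subseteq\hat R_{m-\mu+1}\big)&\leq\Pr\big(S_n^-(\tau)<m\big),\label{eq:bouter}\\
\Pi_n\big(\hat R_{m+\mu-1}\not\subseteq R_Q(\tau)\big)&\leq\Pr\big(S_n^+(\tau)\geq m\big).\label{eq:binner}
\end{align}
If $\kappa=0$, $m<n/2$ and the data are the vertices of a regular $n$-gon, the left side of (\ref{eq:binner}) equals $\Pr(S_n^+(\tau)\geq m+1)$.
\end{theorem}

The proof is in Appendix \ref{app:bayes}. When $\kappa\leq1$, the band (\ref{eq:band}) has posterior probability at least $1-2\gamma$ whatever the data and the prior mean. Each further unit of prior mass costs one sample contour on each side. The last statement complements Theorem \ref{thm:main}b in finite samples: if $3\leq b<n/2+2$, lowering $b$ by two makes the posterior probability of an inner error exceed $\gamma$ for some dataset.

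\subsection{Conditional quantiles}\label{sec:cond}

Let $(\bX_i,\bY_i)$ be independent and identically distributed, with any number of covariates. Let $P_\bx$ be the distribution of $\bY$ given $\bX=\bx$. The regions $R_{P_\bx}(\tau)$ are the conditional quantile regions of \cite{hallin15}. Fix a set $W$ of covariate values with positive probability. Let $n_W$ be the number of observations with $\bX_i\in W$ and let $\hat R^W_m$ be their sample regions. The support function of a convex set $K$ is $h_K(\bc)=\sup_{\by\in K}\bc'\by$.

\begin{corollary}\label{cor:cond}
a) Let $0\leq\epsilon<\min(\tau,1-\tau)$. Suppose $|P_\bx(H)-P_{\bx_0}(H)|\leq\epsilon$ for all $\bx\in W$ and all closed halfplanes $H$. Then with probability at least $1-2\gamma$,
\[
\hat R^W_{b(n_W,\tau+\epsilon)}\subseteq R_{P_{\bx_0}}(\tau)\subseteq\hat R^W_{a(n_W,\tau-\epsilon)}.
\]

b) Let $h(\bx,\cdot)$ be the support function of a compact convex set with interior points, measurable in $\bx$. Suppose $P_\bx\{\by:\bc'\by\geq h(\bx,\bc)\}=\tau$ for all $\bx\in W$ and unit vectors $\bc$. Then with probability at least $1-2\gamma$, simultaneously for all $\bc$,
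\begin{align*}
\#\{i:\bX_i\in W,\ \bc'\bY_i\geq h(\bX_i,\bc)\}&\geq a(n_W,\tau),\\
\#\{i:\bX_i\in W,\ \bc'\bY_i> h(\bX_i,\bc)\}&< b(n_W,\tau).
\end{align*}
\end{corollary}

The proof is in Appendix \ref{app:cors}. Part a is a local constant band with an explicit allowance for bias. Part b concerns a whole regression tube. If $h(\bx,\bc)=\alpha(\bc)+\beta(\bc)'\bx$, imposing the two inequalities on each cell of a partition of the covariate space (and dividing $\gamma$ among the cells) gives confidence sets for $(\alpha(\bc),\beta(\bc))$ that hold jointly over all directions. For a single output, finite-sample inference from such counts was developed by \cite{chj09}.

\section{Computation}

The indices $a$ and $b$ can be tabulated by simulating uniform points on $\T$, or replaced by the conservative values from Proposition \ref{prop:closed}. The polygons $\hat R_a$ and $\hat R_b$ can be computed exactly in $O(n^2)$ time \citep{miller03}.\footnote{Intersecting quantile halfplanes over a finite grid of directions enlarges the polygon. This preserves the guarantee for $\hat R_a$, but not for $\hat R_b$.}

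Table \ref{tab:z} gives the $z$ at which (\ref{eq:limit}) equals $0.025$, for the three levels used by \cite{guggisberg19}. It also gives the approximate half-width $z\sqrt{\tau(1-\tau)/n}$ of the 95\% band on the depth scale, at the size of his first grade sample.

\begin{table}[htb]
\centering
\begin{tabular}{l|ccc}
$\tau$&0.05&0.20&0.40\\ \hline
$z$&3.78&3.42&3.30\\
Half-width at $n=4{,}247$&0.013&0.021&0.025
\end{tabular}
\caption{Large-sample critical values for a 95\% band}
\label{tab:z}
\end{table}

\section{Application to ranking distributions}

Consider a control distribution $P_0$ and a treatment distribution $P_1$, and write $R_g=R_{P_g}(\tau)$. Let $C=[0,\infty)^2$. Say that $P_1$ ranks above $P_0$ at level $\tau$ if
\begin{equation}\label{eq:rank}
R_0\subseteq R_1-C\qquad\text{and}\qquad R_1\subseteq R_0+C.
\end{equation}
This formalizes a contour moving up and to the right. Every pair of scores in the control region is matched or exceeded in both subjects by a pair in the treatment region. Every pair in the treatment region matches or exceeds some pair in the control region.\footnote{This compares regions. It makes no claim about the treatment effect on an individual.}

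Suppose a sample satisfying Assumption \ref{ass:iid} is available from each distribution. Let $\underline R_g\subseteq\overline R_g$ be the two polygons of (\ref{eq:band}) for sample $g$.

\begin{corollary}\label{cor:rank}
a) Reject (\ref{eq:rank}) if $\underline R_0\not\subseteq\overline R_1-C$ or $\underline R_1\not\subseteq\overline R_0+C$. If (\ref{eq:rank}) is true, it is rejected with probability at most $4\gamma$.

b) Let $\mathcal T$ be any set of levels. Declare that (\ref{eq:rank}) holds throughout $\mathcal T$ if $\overline R_0\subseteq\underline R_1-C$ and $\overline R_1\subseteq\underline R_0+C$ at every $\tau\in\mathcal T$. A false declaration has probability at most $2\gamma$.

c) Fix $\tau$, suppose each $R_g$ is nonempty and is the closure of $\{HD(\cdot,P_g)>\tau\}$, and let both sample sizes tend to infinity. If (\ref{eq:rank}) is false, it is rejected with probability tending to one. If it holds with $C$ replaced by $(0,\infty)^2$, it is declared at $\tau$ with probability tending to one.
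\end{corollary}

Parts a and b hold for all sample sizes and all distributions, and part b needs no correction for the number of levels. The proof is in Appendix \ref{app:cors}.

\section{Conclusion}

The circular scan statistic does for bivariate quantile contours what the binomial distribution does for quantiles. It gives bands that hold in finite samples for all distributions, and the same bands are credible bands under weak Dirichlet process priors.

The results have three limits. The two sides of the band are controlled separately, and the smallest joint coverage is not determined. Corollary \ref{cor:cond} averages over the covariates and does not treat fixed designs. Finally, the response is bivariate. For a longer response the theorems apply to the distribution of any two fixed linear combinations, but not to the full contour. There the arcs become caps on a sphere, and whether a least favorable distribution exists is open.

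\appendix
\section*{Appendix}

\section{Review of results used}\label{app:review}

\emph{Depth.} For $\tau>0$ the region $R_G(\tau)$ is compact, convex and affine equivariant \citep{rousseeuw99}. By the portmanteau theorem $HD(\by,Q)$ is jointly upper semicontinuous in $\by$ and $Q$, so the inclusion events in this paper are measurable.

\emph{Dirichlet processes.} For each $\kappa>0$ there are random weights $w$, whose law depends only on $\kappa$, such that $G_w\sim DP(\kappa G)$ for every $G$ \citep{sethuraman94}. The posterior under $DP(\kappa G_0)$ is $DP(\kappa G_0+nP_n)$ \citep{ferguson73}. It is the law of
\begin{equation}\label{eq:post}
Q=\frac{\sum_{i=1}^ne_i\delta_{\bY_i}+\Gamma Q_0}{\sum_{i=1}^ne_i+\Gamma},
\end{equation}
where the $e_i$ are standard exponential, $\Gamma\sim Gamma(\kappa,1)$ and $Q_0\sim DP(\kappa G_0)$, all independent. For $\kappa=0$ set $\Gamma=0$. The $n$ spacings between $U_1,\dots,U_n$, read around $\T$ from $U_1$, are $Dirichlet(1,\dots,1)$.

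\emph{Limit theory.} The following facts are used only for the asymptotic statements. Halfplanes form a Glivenko--Cantelli and Donsker class for every $P$ \citep{vdvw96}. The maximum of a continuous centered Gaussian process on a compact set has no atom in $(0,\infty)$ \citep{tsirelson75}. Let $X$ be a continuous stationary standard Gaussian process whose correlation is $1-c|\theta|+o(|\theta|)$ at zero, with $c>0$, and is less than one on $(0,\theta_0]$. Then $\Pr(\max_{[0,\theta_0]}X>z)\sim c\,\theta_0\,z\varphi(z)$ as $z\rightarrow\infty$ \citep{pickands69}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:weights}}\label{app:main}

A \emph{cyclic interval} of $\{1,\dots,J\}$ is a set of indices that are consecutive modulo $J$. The empty set and the full set are included. Measurable subsets $E_1,\dots,E_J$ of a space form a \emph{cyclic family} if $A(y)=\{j:y\in E_j\}$ is a cyclic interval for every point $y$. The complements of a cyclic family form a cyclic family, and any family of at most three sets is cyclic. Lebesgue measure on $\T$ is written $|\cdot|$.

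The first lemma constructs the clock.

\begin{lemma}\label{lem:arcs}
Let $E_1,\dots,E_J$ be a cyclic family in any space with probability measure $G$. There are arcs $I_1,\dots,I_J$ of $\T$ with $|I_j|=G(E_j)$ such that
\[
G\Big(\bigcup_{j\in B}E_j\Big)\leq\Big|\bigcup_{j\in B}I_j\Big|\qquad\text{for every }B\subseteq\{1,\dots,J\}.
\]
If $G$ is uniform on $M$ points, the endpoints of the arcs are multiples of $1/M$.
\end{lemma}

\begin{proof}
If $A(y)$ is neither empty nor full, let $T(y)$ be its last element, the unique $j\in A(y)$ with $j+1\notin A(y)$ modulo $J$. Otherwise let $T(y)=J$. For $1\leq j\leq J$ define
\[
l_j=G(T<j),\qquad l_{j+J}=l_j+1,\qquad I_j=(l_j,\,l_j+G(E_j)].
\]
The last claim of the lemma is then clear.

Let $B=\{j_1<\dots<j_q\}$ be nonempty and put $j_{q+1}=j_1+J$. The blocks $D_r=\{j_r,\dots,j_{r+1}-1\}$, taken modulo $J$, partition the indices, and
\[
d_r:=G(T\in D_r)=l_{j_{r+1}}-l_{j_r}.
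\]
Suppose $A(y)$ meets $B$ and $T(y)\in D_r$. A walk backwards from $T(y)$ visits all of $A(y)$ before any other index, and the first element of $B$ that it visits is $j_r$. Hence $j_r\in A(y)$. It follows that
\[
G\Big(\bigcup_{j\in B}E_j\Big)\leq\sum_{r=1}^qG\big(E_{j_r}\cap\{T\in D_r\}\big)\leq\sum_{r=1}^q\min\{G(E_{j_r}),d_r\}.
\]
The arcs $(l_{j_r},\,l_{j_r}+\min\{G(E_{j_r}),d_r\}]$ are disjoint in $\T$, and the $r$th lies in $I_{j_r}$. So the last sum is at most $|\bigcup_{j\in B}I_j|$.
\end{proof}

The next lemma passes from one observation to a weighted sample. The symbol $\leq_{st}$ denotes the usual stochastic order.

\begin{lemma}\label{lem:order}
In the setting of Lemma \ref{lem:arcs} there are arcs $I_j$ and $I_j'$, both of length $G(E_j)$, such that for all weights $w$,
\[
\max_jG_w(E_j)\leq_{st}\max_j\Lambda_w(I_j),\qquad\min_j\Lambda_w(I_j')\leq_{st}\min_jG_w(E_j).
\]
If $G$ is uniform on $M$ points, all endpoints are multiples of $1/M$.
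\end{lemma}

\begin{proof}
Take $I_j$ from Lemma \ref{lem:arcs}, let $(Z_i)$ and $(U_i)$ be independent, and condition on $w$. Fix $t\in\Re$ and an integer $L$. For $0\leq k\leq L$ let
\[
\psi_k=\Pr\Big(\max_j\Big[\sum_{i\leq k}w_i1_{(U_i\in I_j)}+\sum_{k<i\leq L}w_i1_{(Z_i\in E_j)}\Big]>t\Big).
\]
To compare $\psi_{k-1}$ with $\psi_k$, condition on all terms with $i\neq k$ and call their sum $v_j$. If $\max_jv_j>t$, both events occur. Otherwise put $B=\{j:v_j+w_k>t\}$. The two events are then $Z_k\in\bigcup_{j\in B}E_j$ and $U_k\in\bigcup_{j\in B}I_j$. Lemma \ref{lem:arcs} gives $\psi_{k-1}\leq\psi_k$, and so $\psi_0\leq\psi_L$.

As $L\rightarrow\infty$ the events defining $\psi_0$ and $\psi_L$ increase to $\{\max_jG_w(E_j)>t\}$ and $\{\max_j\Lambda_w(I_j)>t\}$. This proves the first claim. For the second, apply the first to the complements $E_j^c$ and let $I_j'$ be the complements of the resulting arcs.
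\end{proof}

The next lemma is where convexity and the dimension enter.

\begin{lemma}\label{lem:geom}
a) Let $K\subseteq\Re^2$ be nonempty and convex. Let $\bc_1,\dots,\bc_J$ be distinct unit vectors in cyclic order with $h_K(\bc_j)<\infty$. Suppose that $K$ has an interior point or that no two $\bc_j$ are opposite. Then the halfplanes $\{\by:\bc_j'\by\geq h_K(\bc_j)\}$ form a cyclic family.

b) Every finite family of closed halfplanes has a subfamily that has the same union and is cyclic in some order.
\end{lemma}

\begin{proof}
a) Fix $\by$. Since $h_K$ is sublinear, $\{\bc\in\Re^2:h_K(\bc)\leq\bc'\by\}$ is a convex cone. Its intersection with the unit circle is empty, connected, or a pair of opposite points. In the first two cases it contains a cyclic interval of the $\bc_j$. The third case cannot occur if $K$ has an interior point, because then $h_K(\bc)+h_K(-\bc)>0$. If no two $\bc_j$ are opposite, the pair contains at most one of them.

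b) Take a minimal subfamily with the same union, and write its members as $H_j=\{\by:\bc_j'\by\geq t_j\}$ with $\bc_j$ a unit vector. With at most three members it is cyclic. With more, Helly's theorem and minimality show that the union is not the whole plane. Its complement $K$ is then nonempty, open and convex.

By minimality the $\bc_j$ are distinct, and each $H_j$ contains a point $\by_j$ that lies in no other member. The segment from a point of $K$ to $\by_j$ avoids the other members, so it stays in $K$ until it reaches the boundary of $H_j$. Hence $t_j=h_K(\bc_j)$ and part a applies.
\end{proof}

The last lemma reduces both kinds of error to cyclic families.

\begin{lemma}\label{lem:reduce}
Let $G$ be a distribution on $\Re^2$, let $\sigma,t\in(0,1]$ and put $K=R_G(\sigma)$.

a) Suppose $K\neq\emptyset$. There are cyclic families $\mathcal H_1,\mathcal H_2,\dots$ of closed halfplanes with $G(H)\geq\sigma$ such that, for every distribution $Q$,
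\[
K\not\subseteq R_Q(t)\iff\min_{H\in\mathcal H_L}Q(H)<t\ \text{ for all large }L.
\]

b) There are cyclic families $\mathcal H_1,\mathcal H_2,\dots$ of closed halfplanes with $G(H)<\sigma$ such that, for every distribution $Q$,
\[
R_Q(t)\not\subseteq K\implies\max_{H\in\mathcal H_L}Q(H)\geq t\ \text{ for all large }L.
\]
\end{lemma}

\begin{proof}
a) Let $H_\bc=\{\by:\bc'\by\geq h_K(\bc)\}$. Since $K$ is compact, $H_\bc$ meets $K$, so $G(H_\bc)\geq\sigma$. Every closed halfplane that meets $K$ contains some $H_\bc$. Therefore
\begin{equation}\label{eq:support}
K\subseteq R_Q(t)\iff Q(H_\bc)\geq t\text{ for all unit vectors }\bc.
\end{equation}
By continuity of $h_K$ and Fatou's lemma, $\bc\mapsto Q(H_\bc)$ is upper semicontinuous. So it suffices to check (\ref{eq:support}) along a dense sequence of directions, which can be chosen to contain no opposite pair. Let $\mathcal H_L$ correspond to its first $L$ terms. It is cyclic by Lemma \ref{lem:geom}a.

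b) Each $\by\notin K$ lies in a closed halfplane with $G(H)<\sigma$. After a small parallel enlargement, $\by$ is interior to $H$ and still $G(H)<\sigma$. By Lindel\"of's theorem, a sequence $H_1,H_2,\dots$ of such halfplanes covers the complement of $K$. Let $\mathcal H_L$ be the subfamily of $\{H_1,\dots,H_L\}$ given by Lemma \ref{lem:geom}b. If $\by\in R_Q(t)\setminus K$, then for all large $L$ some $H\in\mathcal H_L$ contains $\by$, and $Q(H)\geq HD(\by,Q)\geq t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
The first inequality is trivial if $R_G(\sigma)$ is empty. Otherwise Lemma \ref{lem:reduce}a and Fatou's lemma give
\[
\Pr\big(R_G(\sigma)\not\subseteq R_{G_w}(t)\big)\leq\liminf_L\Pr\Big(\min_{H\in\mathcal H_L}G_w(H)<t\Big).
\]
By Lemma \ref{lem:order}, each probability on the right is at most $\Pr(\min_j\Lambda_w(I_j')<t)$ for some arcs of length at least $\sigma$. Each of these contains an arc of length $\sigma$, which proves the first inequality.

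In the same way, Lemma \ref{lem:reduce}b and Lemma \ref{lem:order} bound $\Pr(R_{G_w}(t)\not\subseteq R_G(\sigma))$ by a lower limit of probabilities $\Pr(\max_j\Lambda_w(I_j)\geq t)$ with $|I_j|<\sigma$. Each $I_j$ is contained in an arc of length $\sigma$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (\ref{eq:outer}) and (\ref{eq:inner}), apply Theorem \ref{thm:weights} with $G=P$, $w_1=\dots=w_n=1/n$, $\sigma=\tau$ and $t=m/n$.

Let $P$ be uniform on the unit circle and $\tau\leq1/2$. Then $R_P(\tau)$ is the disc of radius $r_0=\cos(\pi\tau)$. Its supporting halfplanes cut out exactly the closed arcs of probability $\tau$. The smallest count over closed arcs equals the smallest count over half-open arcs, so (\ref{eq:support}) gives equality in (\ref{eq:outer}).

Now add $\epsilon$ times an independent standard normal vector to each observation. The new distribution has a smooth positive density. Its region is a disc whose radius $r_\epsilon$, the upper $\tau$-quantile of a coordinate, tends to $r_0$. By (\ref{eq:support}), an error occurs when the $m$th largest projection of the data in some direction is strictly less than $r_\epsilon$. If this happens at $\epsilon=0$, it happens for all small $\epsilon$. Fatou's lemma completes part a. Part b is proven with Proposition \ref{prop:price} in Appendix \ref{app:props}.
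\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

Put $M=n+\mu$. Since $\kappa\leq\mu$, the variables in (\ref{eq:post}) can be constructed so that $\Gamma\leq e_{n+1}+\dots+e_M$, with $e_1,\dots,e_M$ independent standard exponentials. Let $D$ be the random probability on $\{1,\dots,M\}$ with masses proportional to the $e_i$. For a Borel set $H$ define
\[
E^-(H)=\{i\leq n:\bY_i\in H\},\qquad E^+(H)=E^-(H)\cup\{n+1,\dots,M\}.
\]
Equation (\ref{eq:post}) gives $Q(H)\geq D(E^-(H))$. Applying this also to $H^c$ yields
\begin{equation}\label{eq:sandwich}
D(E^-(H))\leq Q(H)\leq D(E^+(H)).
\end{equation}
If $(H_j)$ is a cyclic family, so are $(E^-(H_j))$ and $(E^+(H_j))$.

The measure $D$ is a Dirichlet process with mass $M$ and uniform mean on $M$ points, so Lemma \ref{lem:order} applies to it. The arcs in that lemma are unions of consecutive cells $((i-1)/M,i/M]$. The masses that $\Lambda_w$ gives to the $M$ cells are $Dirichlet(1,\dots,1)$, the law of the spacings of $U_1,\dots,U_M$. Call a sum of $k$ consecutive spacings a $k$-spacing. Note also that $S_n^-\leq S_M^-$ and $S_M^+\leq S_n^++\mu$.

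For (\ref{eq:bouter}) one may assume $m\geq\mu$. Apply Lemma \ref{lem:reduce}b with $G=P_n$, $\sigma=(m-\mu+1)/n$ and $t=\tau$. Each of its halfplanes holds at most $m-\mu$ observations, so $E^+(H)$ has at most $m$ elements. Fatou's lemma, (\ref{eq:sandwich}) and Lemma \ref{lem:order} bound the left side of (\ref{eq:bouter}) by the probability that some $m$-spacing is at least $\tau$. Almost surely none equals $\tau$. An $m$-spacing longer than $\tau$ spans an open arc that contains only $m-1$ points, which forces $S_n^-\leq S_M^-<m$.

For (\ref{eq:binner}) put $k=m+\mu-1$. One may assume $\hat R_k\neq\emptyset$, so that $k\leq n<M$. Apply Lemma \ref{lem:reduce}a with $G=P_n$, $\sigma=k/n$ and $t=\tau$. Now $E^-(H)$ has at least $k$ elements, and the left side of (\ref{eq:binner}) is at most the probability that some $k$-spacing is less than $\tau$. On that event $S_M^+\geq k+1=m+\mu$, and hence $S_n^+\geq m$.

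Finally let the data be the vertices $\bv_1,\dots,\bv_n$ of a regular polygon and let $m<n/2$. The vertices in a halfplane are consecutive. So $\hat R_m$ is the intersection of the convex hulls of all blocks of $n-m+1$ consecutive vertices, which is the regular polygon bounded by the chords $[\bv_i,\bv_{i+m}]$. Each of its supporting halfplanes $H_\bc$ contains at least $m$ consecutive vertices. If $\bc$ lies strictly between the outer normals of $[\bv_i,\bv_{i+m}]$ and $[\bv_{i+1},\bv_{i+m+1}]$, then $H_\bc$ contains exactly $\bv_{i+1},\dots,\bv_{i+m}$. By (\ref{eq:support}), $\hat R_m\not\subseteq R_Q(\tau)$ if and only if some $m$ consecutive vertices have total mass less than $\tau$. For $\kappa=0$ the masses have the law of the spacings of $n$ uniform points, so this event has probability $\Pr(S_n^+\geq m+1)$. \qed

\section{Proof of Propositions \ref{prop:closed} and \ref{prop:price}}\label{app:props}

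\begin{proof}[Proof of Proposition \ref{prop:closed}]
The argument uses the reflection principle on two adjacent windows, a standard device for scan statistics, see \cite{naus82}. Let $p_n(i,j)$ be the trinomial probability that two adjacent windows of length $\tau$ hold $i$ and $j$ of the $n$ points. It is symmetric in $i$ and $j$, and $p_n(m,l)=\Pr(B=m)\Pr(J_m=l)$.

Given $N(s)=i$ and $N(s+\tau)=j$, the path of $N$ on $[s,s+\tau]$ takes $i$ unit steps down and $j$ unit steps up in uniformly random order. If $i$ and $j$ are on the same side of $k$, reflection shows that the path visits $k$ with probability
\begin{equation}\label{eq:reflect}
\binom{i+j}{k}\Big/\binom{i+j}{i}.
\end{equation}
For $k=m$, the product of (\ref{eq:reflect}) and $p_n(i,j)$ is $p_n(m,l)$ with $l=i+j-m$. For given $l\geq0$ there are $(m-l-1)_+$ such pairs with $i,j<m$, and $(l-m-1)_+$ with $i,j>m$. Put
\[
\Sigma^+=\sum_lp_n(m,l)(m-l)_+,\qquad\Sigma^-=\sum_lp_n(m,l)(l-m)_+.
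\]
Treating the two endpoints separately gives
\begin{equation}\label{eq:first}
\Pr\big(\max_{[0,\tau]}N\geq m\big)\leq2\Pr(B\geq m)+\Sigma^+,\quad
\Pr\big(\min_{[0,\tau]}N\leq m\big)\leq2\Pr(B\leq m)+\Sigma^-.
\end{equation}

If the level is reached only later, there is an $s\in(\tau,1)$ at which $N$ jumps to $m$ after avoiding $m$ on $[s-\tau,s)$. It suffices to bound the expected number of such times. Condition on the point that causes the jump, and let $N'$ be the window count of the other $n-1$ points.

An upward jump is caused by a point at $s+\tau$. On $[s-\tau,s)$ one has $N=N'$, and $N'$ must go from some $i<m$ to $m-1$ without visiting $m$. By (\ref{eq:reflect}) this has conditional probability $1-i/m$. The expected number of such jumps per unit of $s$ is
\[
\sum_{i<m}n\,p_{n-1}(i,m-1)\Big(1-\frac im\Big)=\sum_{i<m}\frac m\tau\,p_n(m,i)\Big(1-\frac im\Big)=\frac{\Sigma^+}{\tau}.
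\]

A downward jump is caused by a point at $s$. On $[s-\tau,s)$ one has $N=N'+1$, and $N'$ must go from some $i\geq m$ to $m$ without visiting $m-1$. This has conditional probability $1-m/(i+1)$, and the rate is
\[
\sum_{i\geq m}n\,p_{n-1}(i,m)\Big(1-\frac m{i+1}\Big)=\sum_{i\geq m}\frac{i+1}\tau\,p_n(m,i+1)\Big(1-\frac m{i+1}\Big)=\frac{\Sigma^-}{\tau}.
\]
Adding $(1-\tau)\Sigma^\pm/\tau$ to (\ref{eq:first}) gives the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:price} and Theorem \ref{thm:main}b]
By affine equivariance let $P$ be spherically symmetric about the origin. Write $H_{\bc,t}=\{\by:\bc'\by\geq t\}$ and $\bar F(t)=P(H_{\bc,t})$. A projection of $P$ is a scale mixture of centered arcsine laws. So $\bar F$ is continuous, and strictly decreasing where $0<\bar F<1$. The region $R_P(\tau)$ is the disc whose radius $r>0$ solves $\bar F(r)=\tau$.

Put $\mathbb G_n=\sqrt{n/(\tau(1-\tau))}\,(P_n-P)$. The process $\bc\mapsto\mathbb G_n(H_{\bc,r})$ converges weakly to a continuous stationary standard Gaussian process $X$ on the circle. Define $L_P(z)=\Pr(\max X>z)>0$. By (\ref{eq:support}) and the symmetry of $X$, the outer error probability tends to $L_P(z)$.

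A point outside the disc lies in some $H_{\bc,r}$. Hence
\begin{equation}\label{eq:upper}
\Pr\big(\hat R_{b_n}\not\subseteq R_P(\tau)\big)\leq\Pr\big(\max_\bc nP_n(H_{\bc,r})\geq b_n\big)\rightarrow L_P(z).
\end{equation}
For the reverse inequality choose $r_n>r$ with $\bar F(r_n)=\tau-1/n$. The points $r_n\bc$ lie outside the disc, and
\[
HD(r_n\bc,P_n)=\min_{\|\bd\|=1}P_n(H_{\bd,\,r_n\bd'\bc}).
\]
Fix $\delta>0$. For large $n$, the halfplanes with $\|\bd-\bc\|>\delta$ have probability at least $\tau+\eta$, for some $\eta>0$ that depends on $\delta$. Those with $\|\bd-\bc\|\leq\delta$ have probability at least $\tau-1/n$. Since lines are $P$-null, their $L_2(P)$ distance from $H_{\bc,r}$ is uniformly small when $\delta$ is small and $n$ is large. Tightness and asymptotic equicontinuity of $\mathbb G_n$ therefore give, uniformly in $\bc$,
\[
\sqrt{\frac{n}{\tau(1-\tau)}}\,\big(HD(r_n\bc,P_n)-\tau\big)\geq\mathbb G_n(H_{\bc,r})-o_p(1).
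\]
So the left side of (\ref{eq:upper}) has lower limit at least $L_P(z)$. When $P$ is uniform on a circle, the middle term of (\ref{eq:upper}) is $\Pr(S_n^+(\tau)\geq b_n)$. This proves Theorem \ref{thm:main}b.

It remains to find the tail. The directions $\bc$ with $\bY\in H_{\bc,r}$ form a uniformly placed arc. Its angle is $\ell=2\arccos(r/\|\bY\|)<\pi$ if $\|\bY\|>r$, and $\ell=0$ otherwise. Here $E[\ell]=2\pi\tau$ and $\Pr(\ell>0)=\rho$. For $|\theta|\leq\pi$ the correlation of $X$ at angle $\theta$ is thus
\[
1-\frac{E[\min(\ell,|\theta|)]}{2\pi\tau(1-\tau)}=1-\frac{\rho\,|\theta|}{2\pi\tau(1-\tau)}+o(|\theta|),
\]
and it is less than one for $\theta\neq0$. Pickands' theorem on arcs of angle $\theta_0\uparrow2\pi$ gives the asymptotic lower bound for $L_P(z)$. The same theorem on two half circles gives the matching upper bound.
\end{proof}

\section{Proof of the corollaries}\label{app:cors}

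\begin{proof}[Proof of Corollary \ref{cor:cond}]
Condition on the set of indices with $\bX_i\in W$. These observations are then independent, with the law of $(\bX,\bY)$ given $\bX\in W$.

a) The law $\bar P$ of their responses differs from $P_{\bx_0}$ by at most $\epsilon$ on every closed halfplane. Hence $R_{\bar P}(\tau+\epsilon)\subseteq R_{P_{\bx_0}}(\tau)\subseteq R_{\bar P}(\tau-\epsilon)$. Apply (\ref{eq:inner}) at level $\tau+\epsilon$ and (\ref{eq:outer}) at level $\tau-\epsilon$.

b) Each set $E_\bc=\{(\bx,\by):\bx\in W,\ \bc'\by\geq h(\bx,\bc)\}$ has conditional probability $\tau$. By Lemma \ref{lem:geom}a, applied for each $\bx$, any finitely many of them form a cyclic family. Lemma \ref{lem:order} and monotone convergence show that, with probability at least $1-2\gamma$, the number of observations in $E_\bc$ lies in $[a,b)$ for all $\bc$ in a fixed countable dense set. The first count in the corollary is this number, and it is upper semicontinuous in $\bc$. The second count is no larger and is lower semicontinuous. So both inequalities extend to all $\bc$.
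\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
a) With probability at least $1-4\gamma$ both bands cover. Then (\ref{eq:rank}) gives $\underline R_0\subseteq R_0\subseteq R_1-C\subseteq\overline R_1-C$, and likewise $\underline R_1\subseteq\overline R_0+C$.

b) Fix one $\tau\in\mathcal T$ at which (\ref{eq:rank}) fails, say because $R_0\not\subseteq R_1-C$. A declaration then implies $R_0\not\subseteq\overline R_0$ or $\underline R_1\not\subseteq R_1$ at that level. Each has probability at most $\gamma$. The other case is symmetric.

c) Both $a/n$ and $b/n$ tend to $\tau$. By the Glivenko--Cantelli property, for every $\epsilon>0$, almost surely for all large samples,
\[
R_{P_g}(\tau+\epsilon)\subseteq\underline R_g\subseteq\overline R_g\subseteq R_{P_g}(\tau-\epsilon).
\]
As $\epsilon\downarrow0$ the sets on the right decrease to $R_g$, and those on the left increase to a dense subset of $R_g$. By compactness, $\underline R_g$ and $\overline R_g$ converge to $R_g$ in Hausdorff distance.

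If (\ref{eq:rank}) fails, some point of $R_0$ has positive distance from the closed set $R_1-C$, or some point of $R_1$ has positive distance from $R_0+C$. Rejection eventually follows. If (\ref{eq:rank}) holds with the open quadrant, compactness gives $\delta>0$ with $R_0+(\delta,\delta)'\subseteq R_1-C$ and $R_1-(\delta,\delta)'\subseteq R_0+C$. The declaration is made once all four Hausdorff distances are below $\delta/2$.
\end{proof}

\end{document}
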